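\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\cM{\mathcal{M}}
\newcommand\cK{\mathcal{K}^+_\sigma}
\newcommand\cV{\mathcal{V}}
\newcommand\be{\mathbf{e}_1}
\newcommand\bn{\mathbf{n}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}

\title[Sharp limits of mean shift projection]{Sharp limits of mean shift projection under isotropic Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

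\begin{document}

\begin{abstract}
Mean shift replaces a point by a radially weighted average of nearby data. We ask how well it can imitate the projection onto a smooth compact $d$-dimensional manifold $\cM\subset\bR^D$ sampled with Gaussian noise of level $\sigma$, when the whole kernel is optimized and not only its bandwidth. Let $\kappa$ be the maximal length of the mean curvature vector. On the tube of radius $\gamma\sigma$, the smallest one-step bias of a nonnegative local kernel is asymptotic to
\[
\frac{\kappa\sigma^2\log(1/\sigma)}{\log\log(1/\sigma)},\qquad
\kappa\sigma^2\log(1/\sigma),\qquad
\sqrt{2(d-2)\gamma\kappa}\;\sigma^{3/2}
\]
for $d=1$, $d=2$ and $d\ge3$ respectively. With signed kernels the bias drops to $\frac d8\gamma^2\kappa\sigma^2$, and this constant is optimal over round spheres. Iteration widens the gap: for $d\ge3$, the best $j$ nonnegative steps have error of exact order $\sigma^{2-2^{-j}}$, while $j$ steps with one signed kernel achieve $O(\sigma^{2j})$. All the upper bounds are attained with polynomially many samples. A fixed nonnegative kernel with bandwidth proportional to $\sigma$ has error of exact order $\sigma$, so the second-order expansion stated for it by Li and Yao does not hold.
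\end{abstract}

\maketitle

\section{Introduction}

Many high-dimensional data sets are modeled as noisy samples from a manifold of low dimension, and manifold fitting tries to move such data back onto the manifold. The simplest tool for this is mean shift \cite{FH}. It uses only distances and weighted averages, with no tangent spaces, eigenvectors or local regressions. Li and Yao \cite{LY} proposed that one mean shift step, with a radial kernel matched to the noise level, already acts as the nearest-point projection up to a second-order curvature term. Their proposal raises the question answered in this paper: \emph{among all radial kernels, which one brings mean shift closest to the projection, and how close does it get?}

\subsection{Geometric intuition}
Suppose first that the manifold is a $d$-plane, and let $z$ lie at distance about $\sigma$ from it. The noisy data fill out the parallel planes, symmetrically about the true one. A kernel centered at $z$ gives each parallel plane a total weight, namely its integral over that plane. The average stays unbiased if these weights are equal. So the kernel should have \emph{constant $d$-plane transform} over the range of the noise. A bell-shaped kernel favors the planes near $z$ and leaves the average on the same side as $z$. Widening the kernel weakens this effect, but on a curved manifold a kernel of radius $R$ has a curvature bias of order $R^2$.

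Every nonnegative radial kernel is a mixture of spherical shells. A shell of radius $R$ gives to a $d$-plane at distance $s<R$ from its center a weight proportional to
\[
(R^2-s^2)^{(d-2)/2}.
\]
For $d\ge3$ this decreases in $s$, and no mixture is constant. For $d=2$ it is constant, which is Archimedes' theorem on the zones of a sphere. For $d=1$ it increases, so different shells can compensate each other. These three cases lead to three different rates. Negative weights remove the obstruction in every dimension.

\subsection{Existing manifold fitting methods}
At a fixed level of Gaussian noise, manifolds can be estimated only at logarithmic rates \cite{GPVW12}, so most guarantees concern small $\sigma$. The ridge of the noisy density lies within $O(\sigma^2\log(1/\sigma))$ of the manifold \cite{GPVW14}. Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} reach $O(\sigma^2)$ by a multi-stage construction based on local PCA, and in \cite{FILN2} they treat large noise by a different and more elaborate procedure.

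Yao, Su, Li and Yau \cite{YSLY} average first over a ball and then over an estimated cylinder. They obtain error $O(\sigma^2\log(1/\sigma))$ from order $\sigma^{-d-3}$ samples. Shen et al.\ \cite{Shen} analyze two rounds of averaging over balls when $D$ is large, and obtain bounds of first order in $\sigma$ with little dependence on $D$.

Qiao and Yao \cite{QY} prove that a log-density ridge attains $O(\sigma^2)$ for $C^2$ manifolds from order $\sigma^{-d-2}\log(1/\sigma)$ samples, with a leading bias along the mean curvature vector. As described in \cite[Section 1.3]{QY}, Zhu et al.\ cancel the leading curvature bias by combining several smoothing scales.

The closest work is \cite{LY}. Its Theorem 1.1 states that one step with a truncated Gaussian kernel of bandwidth $c_D\sigma$ and order $\sigma^{-3d-5}$ samples satisfies
\begin{equation}\label{eq:LY}
F(z)=\pi(z)+\tfrac d2H_{\pi(z)}\sigma^2+O(\sigma^3)
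\end{equation}
on a tube of radius proportional to $\sigma$. We take the model, the estimator and the loss from that paper, but none of its results. We know of no earlier lower bound for this problem that covers all radial kernels.

\subsection{Main results}
Let $\cM\subset\bR^D$ be a compact $C^\infty$ submanifold without boundary, of dimension $1\le d<D$. Write $H$ for its mean curvature vector and $\kappa=\max_\cM\|H\|>0$. We observe independent copies $y_1,\dots,y_N$ of $Y=X+\xi$, where $X$ is uniform on $\cM$ and $\xi\sim\mathcal N(0,\sigma^2I_D)$ is independent of $X$.

A \emph{kernel} is a bounded, compactly supported, radial Borel function $\varphi:\bR^D\to\bR$ that is not almost everywhere zero. It may depend on $\sigma$ in any way. The mean shift map and its population version are
\[
F_\varphi(z)=\frac{\sum_{i}\varphi(y_i-z)\,y_i}{\sum_{i}\varphi(y_i-z)},\qquad
\mu_\varphi(z)=\frac{\bE[\varphi(Y-z)\,Y]}{\bE[\varphi(Y-z)]}.
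\]
Fix $\gamma>0$ and let $\Gamma=\{z:d(z,\cM)\le\gamma\sigma\}$. Let $\pi(z)$ be the point of $\cM$ nearest to $z$, and $v_z=z-\pi(z)$. For a map $\Phi$ put
\[
\err(\Phi)=\sup_{z\in\Gamma}\|\Phi(z)-\pi(z)\|\ \ge\ \dist_H(\Phi(\Gamma),\cM),
\]
where $\dist_H$ is the Hausdorff distance. We set $\err(\Phi)=\infty$ if $\Phi$ is undefined somewhere on $\Gamma$.

All limits are taken as $\sigma\to0$, and $L=\log(1/\sigma)$. ``With high probability'' means with probability at least $1-\exp(-cL^{5/4})$. Fix radii $r_\sigma\ge\sqrt\sigma$ that tend to zero, however slowly. Let $\cK$ be the set of nonnegative kernels that vanish for $\|y\|>r_\sigma$.

\begin{thm}[Nonnegative kernels]\label{thm:A}
We have
\[
\inf_{\varphi\in\cK}\dist_H(\mu_\varphi(\Gamma),\cM)\sim\inf_{\varphi\in\cK}\err(\mu_\varphi)\sim E(\sigma),
\]
where
\[
E(\sigma)=\begin{cases}
\kappa\sigma^2L/\log L,& d=1,\\
\kappa\sigma^2L,& d=2,\\
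\sqrt{2(d-2)\gamma\kappa}\;\sigma^{3/2},& d\ge3.
\end{cases}
\]
If $d\ge3$ and $j\ge1$ is fixed, the same two infima over all compositions $\mu_{\varphi_j}\circ\dots\circ\mu_{\varphi_1}$ with $\varphi_i\in\cK$ are asymptotic to
\[
E_j(\sigma)=\big(2(d-2)\kappa\big)^{1-2^{-j}}\gamma^{2^{-j}}\sigma^{2-2^{-j}}.
\]
For every $\eps>0$ there are kernels, depending on $\cM$ only through $d$, $D$ and $\kappa$, whose sample maps have error at most $1+\eps$ times these values with high probability, provided $N\ge\sigma^{-d-2}L^2$.
\end{thm}

\begin{thm}[Signed kernels]\label{thm:B}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item For each $j\ge1$ there is a smooth kernel of radius $\sigma^\alpha$, depending only on $d,D,\sigma,\alpha,j$, with the following property. If $N\ge\sigma^{-4j-\alpha(d-2)}L^2$, then with high probability
\[
F_\varphi(z)=\pi(z)-\tfrac d4\|v_z\|^2H_{\pi(z)}+O(\sigma^2\|v_z\|)+o(\sigma^{2j})
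\]
uniformly on $\Gamma$, and the $j$-th iterate satisfies
\[
\dist_H(F_\varphi^j(\Gamma),\cM)=O(\sigma^{2j}).
\]
\item There is a smooth kernel of radius $\sigma^\alpha$, depending only on $d,D,\sigma,\alpha,\gamma$, such that $\err(F_\varphi)\sim\frac d8\gamma^2\kappa\sigma^2$ with high probability if $N\ge\sigma^{-4-\alpha(d-2)}L^2$.
\item Let $0<\rho_0<\rho_1$. For every kernel, whatever its sign and radius, the supremum of $\err(\mu_\varphi)$ over round $d$-spheres with radius in $[\rho_0,\rho_1]$ is at least $(1-o(1))\frac d8\gamma^2\rho_0^{-1}\sigma^2$.
\end{enumerate}
\end{thm}

\begin{cor}[Bandwidth proportional to the noise]\label{cor:C}
Let $\varphi_*\ge0$ be a fixed smooth kernel and $\varphi=\sigma^{-d}\varphi_*(\cdot/\sigma)$. There is $c_*>0$ such that $\dist_H(\mu_\varphi(\Gamma),\cM)\sim c_*\sigma$. The same holds for $F_\varphi$ with high probability if $N\ge\sigma^{-d-2}L^2$.
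\end{cor}

\begin{rem}
(1) The kernel of \cite{LY} has this form, up to a factor that cancels. So \eqref{eq:LY} fails on every smooth closed manifold. The gap is in the use of \cite[Theorem 3.1]{LY}. The constant in its remainder $O(r^4)$ involves $\nabla^3p_\sigma/p_\sigma$, where $p_\sigma$ is the density of $Y$. This ratio has order $\sigma^{-3}$ on $\Gamma$, so the remainder has order $\sigma$ when $r=c_D\sigma$. Theorem \ref{thm:sphere} shows that no other radial kernel gives \eqref{eq:LY} at the population level, uniformly over spheres.

(2) Our lower bounds concern the bias of mean shift, that is, the error that remains as $N\to\infty$. They do not apply to arbitrary estimators. We treat the output as a set and do not claim that it is a manifold.
\end{rem}

\subsection{Main contribution}

\textbf{Exact limits of local averaging.} Theorem \ref{thm:A} gives the rate and the constant for each individual manifold. For $d\ge2$ the optimum is approached by thin shells, which ignore the nearest data altogether. For surfaces, one step matches the rate of the two-stage method of \cite{YSLY} with fewer samples. For curves it improves on that rate.

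\textbf{Every order from distances and averages.} Theorem \ref{thm:B} passes the order $\sigma^2$ of \cite{FILN,QY} in two steps, and removes the curvature bias to any prescribed order. The exponent of the sample size can be taken arbitrarily close to $4j$ in every dimension. These comparisons use more smoothness than the cited works: our constants depend on a number of derivatives of $\cM$ that grows with $j/\alpha$.

\textbf{Sources of the ideas.} Measures with constant sections are familiar from the plank problem \cite{Gardner}. The curvature term in a local average is classical; see \cite{CL}. Canceling moments with signed kernels is standard in density estimation \cite{Bartlett}, including on submanifolds \cite{BH}. Our Gaussian integration by parts is the one behind Tweedie's formula \cite{Efron}. The case $d=1$ uses two principles of weighted polynomial approximation \cite{MS,LS}, and we prove the forms that we need.

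\subsection{Organization}
Section 2 collects the tools. Sections 3 and 4 analyze the population map for nonnegative and for signed kernels. Section 5 passes to finite samples, Section 6 gives two examples, and Section 7 concludes. The proofs are in Section 8.

\section{Preliminaries}

\subsection{Notations}
We write $n=D-d$, $Z\sim\mathcal N(0,I_n)$, $\phi_\sigma$ for the density of $\xi$, and $\be$ for the first coordinate vector. Constants $c,C$ may depend on $\cM$, $\gamma$ and the other fixed parameters, but never on $\sigma$, $N$ or $z$. In statements about all kernels they do not depend on the kernel.

If $\Pi_x$ is the second fundamental form, then $H_x=\frac1d\operatorname{Tr}\Pi_x$. This is the average of $\Pi_x(u,u)$ over unit tangent vectors $u$. It is nonzero at a point of $\cM$ farthest from the origin, so $\kappa>0$. The projection $\pi$ is smooth near $\cM$. For $x\in\cM$ and small $w\in\bR^D$ with normal component $w^\perp$ at $x$,
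\begin{equation}\label{eq:normal}
v_{x+w}=w^\perp+O(\|w\|^2).
\end{equation}

The kernels that we construct all have the following property, which controls their sampling error.

\begin{definition}
Let $r=r(\sigma)\in[\sigma,1]$. A family of smooth kernels is \emph{regular at scale $r$} if $\varphi(y)=0$ for $\|y\|>Cr$, $|\varphi|+r\|\nabla\varphi\|\le Cr^{-d}$, and $\bE\varphi(Y-z)\ge c$ on $\Gamma$.
\end{definition}

\subsection{Distance coordinates}
A radial weight sees the manifold only through two functions of one variable.

\begin{lem}\label{lem:coord}
There is $\delta>0$ with the following property. If $d(z,\cM)\le\delta$, there are smooth functions $a:[0,\infty)\to\bR$ and $b:[0,\infty)\to\bR^D$, supported in $[0,1]$, such that
\[
a(0)=1+O(\|v_z\|),\qquad b(0)=0,\qquad b'(0)=\tfrac12H_{\pi(z)}+O(\|v_z\|),
\]
and such that, for every bounded Borel function $f$,
\begin{multline*}
\int_\cM f(\|x-z\|^2)\,\big(1,\;x-\pi(z)\big)\,d\mathrm{vol}(x)\\
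=\int_{\bR^d}f(\|v_z\|^2+\|u\|^2)\,(a,b)(\|u\|^2)\,du+O\Big(\sup_{s\ge\delta^2}|f(s)|\Big).
\end{multline*}
Each derivative of $a$ and $b$ is bounded uniformly in $z$.
\end{lem}

Here and below we use Whitney's theorem \cite{Whitney}: a smooth even function of $x$ is a smooth function of $x^2$, and its first $i$ derivatives in $x^2$ are controlled by its first $2i$ derivatives in $x$.

\subsection{Plane transforms}
The integral of $f(\|y\|^2)$ over a $d$-plane at squared distance $t$ from the origin is
\[
W_df(t)=\int_{\bR^d}f(t+\|u\|^2)\,du .
\]
We have $W_dW_{d'}=W_{d+d'}$ and $W_2f(t)=\pi\int_t^\infty f$. Hence for $p\in C_c^\infty[0,\infty)$ the equation $W_df=p$ has the smooth solution
\begin{equation}\label{eq:invert}
f=(-1/\pi)^dW_d(p^{(d)}),
\end{equation}
which vanishes on $[R^2,\infty)$ if $p$ does. The transform of $r^{-d}f(\cdot/r^2)$ is $p(\cdot/r^2)$.

For a kernel $\varphi=f(\|\cdot\|^2)$ define smooth, rapidly decreasing functions $k$ and $g$ by
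\[
(\varphi*\phi_\sigma)(x)=k(\|x\|^2),\qquad g=W_dk .
\]
By Fubini's theorem,
\begin{equation}\label{eq:g}
g(\|v\|^2)=\bE\,(W_df)(\|v+\sigma Z\|^2),\qquad v\in\bR^n.
\end{equation}
Put $g_{-1}=-g'$, $g_0=g$ and $g_i(t)=\int_t^\infty g_{i-1}$. Let $(d/2)_i=\prod_{l=0}^{i-1}(d/2+l)$. In integrals over $u\in\bR^d$, the functions $k,k'$ are evaluated at $t+\|u\|^2$, and $a,b,\beta$ at $\|u\|^2$.

\begin{lem}\label{lem:ident}
\begin{enumerate}
\item Let $\beta$ be smooth, with $\beta,\beta'$ of polynomial growth, or let $d\ge3$ and $\beta(s)=1/s$. Then
\begin{equation}\label{eq:ibp}
2\int k'\,\|u\|^2\beta\,du=-\int k\,\big(d\,\beta+2\|u\|^2\beta'\big)\,du .
\end{equation}
Moreover, for $i\ge0$,
\begin{equation}\label{eq:moments}
\begin{aligned}
\int k\,\|u\|^{2i}du&=(d/2)_i\,g_i(t),\\
\int k'\,\|u\|^{2i}du&=-(d/2)_i\,g_{i-1}(t).
\end{aligned}
\end{equation}
\item Suppose $\varphi(y)=0$ for $\|y\|>\delta/2$, and $t=\|v_z\|^2\le\delta^2$. Up to errors $O(\|\varphi\|_1e^{-c/\sigma^2})$,
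\begin{align}
\Vol(\cM)\,\bE\varphi(Y-z)&=\int ka\,du,\label{eq:den}\\
\Vol(\cM)\,\bE[\varphi(Y-z)(Y-\pi(z))]&=\int\big[kb+2\sigma^2k'(b-av_z)\big]du.\label{eq:num}
\end{align}
\end{enumerate}
\end{lem}

\subsection{Hermite functions}
Let $V_J$ be the space of functions $q(w)e^{-\|w\|^2/2}$ on $\bR^n$, where $q$ is a polynomial of degree at most $J$. It is spanned by the eigenfunctions of $-\Delta+\|w\|^2$ with eigenvalue at most $2J+n$. Hence
\begin{equation}\label{eq:energy}
\int\big(\|\nabla h\|^2+\|w\|^2h^2\big)\,dw\le(2J+n)\|h\|_2^2,\qquad h\in V_J.
\end{equation}

\begin{lem}\label{lem:hermite}
Fix $\eps\in(0,1)$. For $J\ge1$ and $h\in V_J$ we have $\|h\|_{C^4}\le CJ^C\|h\|_2$. The $L^1$ and $L^2$ norms of $h$ on $\{\|w\|^2\ge2(1+\eps)J\}$ are at most $Ce^{-cJ}\|h\|_2$.
\end{lem}

The orthonormal Hermite functions $h_i$ on the line satisfy \cite[Section 5.5]{Szego}
\begin{equation}\label{eq:herm}
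h_i''=(x^2-2i-1)h_i,\qquad
\sum_{i\ge0}\frac{h_i(x)s^i}{\sqrt{2^ii!}}=\pi^{-1/4}e^{s^2/4}e^{-(x-s)^2/2}.
\end{equation}
By \eqref{eq:energy} and the Cauchy--Schwarz inequality, $\|h_i\|_1+\|h_i\|_\infty\le C\sqrt{i+1}$.

\section{Nonnegative kernels}

\subsection{An expansion that is uniform in the kernel}
Let $\varphi\ge0$, so that $k,g>0$. Let $\nu_t$ be the probability measure $k(t+\|u\|^2)\,du/g(t)$ on $\bR^d$, and define
\[
\lambda(t)=-2\sigma^2\frac{g'(t)}{g(t)},\qquad
m(t)=\int\|u\|^2d\nu_t=\frac d2\,\frac{g_1(t)}{g(t)}.
\]
Neither quantity involves the shape of $\cM$. The first is the fraction of the normal displacement that survives one step. The second is the tangential spread of the weights.

\begin{thm}\label{thm:exp}
There is $r_0>0$ such that the following holds whenever $\sqrt\sigma\le r\le r_0$. If $\varphi\ge0$ vanishes for $\|y\|>r$ and $t=\|v_z\|^2\le r^2$, then
\[
\mu_\varphi(z)-\pi(z)=(1+O(r))\,\lambda(t)\,v_z+\tfrac12m(t)H_{\pi(z)}+O\big(r\,m(t)+\sigma^2\big),
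\]
where the factor $1+O(r)$ is a scalar. Also $\Vol(\cM)\,\bE\varphi(Y-z)=(1+O(r))g(t)$.
\end{thm}

The proof expands the manifold, whose derivatives are bounded, and treats the noise exactly. The theorem reduces our question to minimizing
\[
\cV(\varphi)=\max_{0\le s\le\gamma\sigma}\Big(s\,|\lambda(s^2)|+\frac\kappa2\,m(s^2)\Big).
\]

\begin{cor}\label{cor:reduce}
Uniformly in $\varphi\in\cK$, both $\err(\mu_\varphi)$ and $\dist_H(\mu_\varphi(\Gamma),\cM)$ equal $(1+o(1))\cV(\varphi)+O(\sigma^2)$.
\end{cor}

\subsection{Dimension at least three}
Take $\beta(s)=1/s$ in \eqref{eq:ibp} and apply the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:uncertainty}
\lambda(t)=(d-2)\sigma^2\int\|u\|^{-2}d\nu_t,\qquad \lambda(t)\,m(t)\ge(d-2)\sigma^2 .
\end{equation}
So the two sources of bias cannot both be small. Equality is approached when $\nu_t$ concentrates on a sphere.

\begin{thm}\label{thm:d3}
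Let $d\ge3$ and fix $j\ge1$. Uniformly in $\varphi_1,\dots,\varphi_j\in\cK$,
\[
\dist_H\big(\mu_{\varphi_j}\circ\dots\circ\mu_{\varphi_1}(\Gamma),\cM\big)\ge(1-o(1))E_j(\sigma).
\]
Conversely, for $\eps\in(0,1)$ there are $\varphi_i\in\cK$, regular at the scales $(E_i/\kappa)^{1/2}$, with the following property. If $\Phi_i=\mu_{\varphi_i}+O(\sigma^2)$ on $\Gamma$, then $\err(\Phi_j\circ\dots\circ\Phi_1)\le(1+2\eps)E_j(\sigma)$ for small $\sigma$.
\end{thm}

\subsection{Surfaces and curves}
In these dimensions a nonnegative kernel can have plane transform equal to $1$ on a ball. What remains is to decide how large the ball must be.

\begin{thm}\label{thm:d12}
Let $d\in\{1,2\}$. Then $\cV(\varphi)\ge(1-o(1))E(\sigma)$ uniformly in $\varphi\in\cK$. For $\eps\in(0,1)$ and small $\sigma$ there is $\varphi\in\cK$ with $\cV(\varphi)\le(1+\eps)^5E(\sigma)$. It depends only on $d,D,\sigma,\eps$, and it is regular at a scale of order $\sigma\sqrt L$ if $d=2$, and of order $\sigma\sqrt{L/\log L}$ if $d=1$.
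\end{thm}

For surfaces the plane transform is monotone, so the kernel has to reach past the Gaussian tail, to radius $\sigma\sqrt{2L}$. For curves, exponentially small oscillations of the transform are compatible with $\varphi\ge0$. They can cancel about $2L/\log L$ moments of the missing tail, which is the source of the factor $\log L$.

\section{Signed kernels}

\subsection{Removing the curvature bias}
Without a sign constraint, \eqref{eq:invert} lets us prescribe the plane transform. We make it constant near the origin and use the rest of it to cancel moments.

\begin{thm}\label{thm:signed}
Fix $\alpha\in(0,1)$, $q\ge2$ and $\theta\ge0$. For small $\sigma$ there is a kernel of radius $\sigma^\alpha$, regular at that scale and depending only on $d,D,\sigma,\alpha,q,\theta$, such that uniformly on $\Gamma$
\[
\mu_\varphi(z)=\pi(z)+\tfrac d4\big(\theta\sigma^2-\|v_z\|^2\big)H_{\pi(z)}+O\big(\sigma^2\|v_z\|+\theta\sigma^4\big)+o(\sigma^q).
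\]
\end{thm}

\begin{rem}
With $\theta=0$, every point of $\cM$ is fixed up to $o(\sigma^q)$, which suits iteration. The choice $\theta=\gamma^2/2$ balances the errors at the center and at the edge of $\Gamma$, which suits a single step.
\end{rem}

\subsection{A barrier for every radial kernel}
One might hope to remove the term $\|v_z\|^2H$ as well, perhaps with a wide or violently oscillating kernel to which no expansion applies. This is impossible.

\begin{thm}\label{thm:sphere}
Fix $0<\rho_0<\rho_1$ and any family of kernels indexed by $\sigma$. Let $\mathcal E$ be the supremum of $\err(\mu_\varphi)$ over round $d$-spheres with radius in $[\rho_0,\rho_1]$. Then
\[
\liminf_{\sigma\to0}\ \sigma^{-2}\mathcal E\ge\frac{d\gamma^2}{8\rho_0}.
\]
Moreover, there is no constant $c_0\in\bR$ such that $\mu_\varphi(z)=\pi(z)+c_0\sigma^2H_{\pi(z)}+o(\sigma^2)$ uniformly over these spheres and $z\in\Gamma$.
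\end{thm}

The proof exchanges the radius of the sphere with the radius of $z$. This leads to two exact differential equations whose coefficients are controlled by the error alone.

\section{Sample-level approximation and sample complexity}

\begin{thm}\label{thm:sample}
Let $\varphi$ be regular at scale $r$, and fix $q\ge2$. If $Nr^{d-2}\sigma^{2q}\ge L^{3/2}$, then with high probability $F_\varphi$ is defined on all of $\Gamma$ and
\[
\sup_{z\in\Gamma}\|F_\varphi(z)-\mu_\varphi(z)\|\le C\sigma^qL^{-1/8}.
\]
\end{thm}

The bound is uniform in $z$. It therefore applies to points that depend on the data, and one sample serves for all the steps of an iteration.

\section{Closed-form examples}

\subsection{The Gaussian weight}
For $\varphi(y)=e^{-\|y\|^2/(2r^2)}$ the formulas of Section 3 give
\[
\lambda=\frac{\sigma^2}{\sigma^2+r^2},\qquad m=d(\sigma^2+r^2).
\]
For data spread evenly on a plane, $\mu_\varphi(z)=\pi(z)+\lambda v_z$ exactly. With $r=c\sigma$, the fraction $1/(1+c^2)$ of the displacement survives, as in Corollary \ref{cor:C}. The product $\lambda m=d\sigma^2$ does not depend on $r$. So the smallest value of $\cV$ over Gaussian weights is $\sqrt{2d\gamma\kappa}\,\sigma^{3/2}$, and a shell improves $d$ to $d-2$.

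\subsection{The round two-sphere}
Let $\cM\subset\bR^3$ be the sphere of radius $\rho$ about the origin. By Archimedes' theorem, near $s=0$ the function $a$ is constant and $b(s)=-as\,z/(2\|z\|^2)$. For the kernel of Theorem \ref{thm:signed} with $\theta=0$, formula \eqref{eq:series} below gives
\[
\|\mu_\varphi(z)\|=\frac12\Big(\|z\|+\frac{\rho^2}{\|z\|}\Big)+o(\sigma^q).
\]
Thus mean shift performs Newton's iteration for the equation $\|z\|^2=\rho^2$, although the kernel knows neither the center nor the radius.

\section{Conclusion}
The accuracy of mean shift as a projection is decided by the plane transform of its kernel. Positivity restricts that transform in a way that changes at $d=2$, and this produces the three rates of Theorem \ref{thm:A}. Signed kernels reach second order in one step, cannot do better uniformly over spheres, and reach every order under iteration.

The signed kernels use the value of $d$. For one and the same kernel, the coefficient $\lambda$ in dimension $d+2$ and the coefficient $m$ in dimension $d$ have product exactly $d\sigma^2$, which suggests that this knowledge is needed. We have not determined the optimal errors for manifolds that are only $C^2$, or when $D$ grows as $\sigma\to0$.

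\section{Proofs}

\subsection{Proofs of Section 2}

\begin{proof}[Proof of Lemma \ref{lem:coord}]
Put $x_0=\pi(z)$ and $v=v_z$. In a ball of fixed radius about $x_0$, the manifold is a graph $x=x_0+\zeta+h(\zeta)$ over $T_{x_0}\cM$. Here $h(\zeta)=\frac12\Pi_{x_0}(\zeta,\zeta)+O(\|\zeta\|^3)$, and each derivative of $h$ is bounded uniformly in $x_0$. By Taylor's formula with integral remainder,
\[
\|x-z\|^2-\|v\|^2=\|\zeta\|^2-2\langle v,h(\zeta)\rangle+\|h(\zeta)\|^2=\langle B(\zeta,v)\zeta,\zeta\rangle,
\]
where $B=I+O(\|v\|+\|\zeta\|^2)$ is symmetric and smooth in $(\zeta,v)$. For small $v$, the inverse function theorem shows that $u=B^{1/2}\zeta$ is a coordinate on a ball of fixed radius, with uniform bounds on each derivative in $(u,v)$. In this coordinate,
\[
\|x-z\|^2=\|v\|^2+\|u\|^2 .
\]

Write $d\mathrm{vol}=\omega(u)\,du$. Let $a(s)$ and $b(s)$ be the averages of $\omega$ and of $\omega\cdot(x-x_0)$ over the sphere $\|u\|^2=s$. They are smooth even functions of the radius, hence smooth in $s$ with uniform bounds. Clearly $b(0)=0$. When $v=0$ we have $\zeta=u+O(\|u\|^3)$, so
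\[
\omega=1+O(\|u\|^2),\qquad x-x_0=u+\tfrac12\Pi_{x_0}(u,u)+O(\|u\|^3).
\]
This gives $a(0)=1$ and $b'(0)=\frac12H_{x_0}$. Smooth dependence on $v$ gives the stated values in general.

If $\delta$ is small, every $x\in\cM$ with $\|x-z\|<\delta$ lies in the chart. So the integral identity is exact when $f$ vanishes on $[\delta^2,\infty)$. Multiply $a$ and $b$ by a fixed cutoff that equals $1$ on $[0,\delta^2]$. The part of a general $f$ on $[\delta^2,\infty)$ then contributes at most the stated error to either side.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ident}]
(1) We have $2k'\|u\|^2=\langle u,\nabla_uk\rangle$ and $\operatorname{div}(\beta u)=d\,\beta+2\|u\|^2\beta'$. So \eqref{eq:ibp} is an integration by parts. For $\beta=1/s$, the boundary term on $\|u\|=\epsilon$ is $O(\epsilon^{d-2})$ and vanishes in the limit.

Let $M_i(t)=\int k\|u\|^{2i}du$. Taking $\beta=s^{i-1}$ gives $M_i'=-(d/2+i-1)M_{i-1}$. Since $M_0=g$ and $M_i(\infty)=0$, the first formula in \eqref{eq:moments} follows by induction. The second is its derivative.

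(2) Let $K=\varphi*\phi_\sigma$. For fixed $x$ we have $\bE\varphi(x+\xi-z)=k(\|x-z\|^2)$. Differentiating the Gaussian density gives
\[
\bE[\varphi(x+\xi-z)\,\xi]=\sigma^2\nabla K(x-z)=2\sigma^2k'(\|x-z\|^2)(x-z).
\]
Write $x-z=(x-\pi(z))-v_z$, integrate over $\cM$, and apply Lemma \ref{lem:coord} to $k$ and $k'$. By the support assumption, both are $O(\|\varphi\|_1e^{-c/\sigma^2})$ on $[\delta^2,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hermite}]
Differentiation and multiplication by a coordinate both map $V_J$ to $V_{J+1}$. Iterating \eqref{eq:energy} bounds any fixed Sobolev norm of $h$ by $CJ^C\|h\|_2$, which gives the first claim. It also gives
\[
\int\|w\|^{2i}h^2\le(2J+2i+n)^i\|h\|_2^2 .
\]
Take $i=\lfloor\eps J/2\rfloor$ and $S=2(1+\eps)J$. For large $J$,
\[
\int_{\|w\|^2\ge S}\|w\|^{2n}h^2\le S^{n-i}(2J+\eps J+n)^i\|h\|_2^2\le Ce^{-cJ}\|h\|_2^2 .
\]
This bounds the $L^2$ norm, and by the Cauchy--Schwarz inequality also the $L^1$ norm. Bounded values of $J$ are absorbed in $C$.
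\end{proof}

\subsection{Proofs of Section 3}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Normalize $\|\varphi\|_1=1$. For $\|u\|\le r$ we have
\[
k(t+\|u\|^2)\ge(2\pi\sigma^2)^{-D/2}e^{-9r^2/(2\sigma^2)},
\]
and hence $g(t)\ge cr^d\sigma^{-D}e^{-9r^2/(2\sigma^2)}$. If $r_0$ is small, the errors in \eqref{eq:den} and \eqref{eq:num} are therefore $O(\sigma^2g(t))$. For $\|u\|>5r$,
\[
(2\pi\sigma^2)^{D/2}k(t+\|u\|^2)\le e^{-(\|u\|-r)^2/(2\sigma^2)}\le e^{-6r^2/\sigma^2}e^{-(\|u\|-r)^2/(8r^2)}.
\]
Since $r^2\ge\sigma$, it follows that
\[
\int_{\|u\|>5r}\|u\|^4d\nu_t\le Cr^4e^{-r^2/\sigma^2}\le Cr^4\sigma^2 .
\]
Consequently $m\le Cr^2$ and $\int\|u\|^4d\nu_t\le25r^2m+C\sigma^2$.

Divide \eqref{eq:den} and \eqref{eq:num} by $g(t)$. The denominator becomes $\int a\,d\nu_t=a(0)+O(m)=1+O(r)$. In the numerator, $b(s)=b'(0)s+O(s^2)$ gives
\[
\int b\,d\nu_t=\tfrac12mH_{\pi(z)}+O(rm+\sigma^2).
\]
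For the other term, write $b(s)-a(s)v_z=-a(0)v_z+s\beta(s)$. Then $\beta$ is smooth, and $\beta$ and $s\beta'$ are uniformly bounded. By \eqref{eq:ibp},
\[
\frac{2\sigma^2}{g(t)}\int k'(b-av_z)\,du=a(0)\lambda v_z+O(\sigma^2).
\]
Taking the quotient completes the proof.
\end{proof}

In the next two proofs, $x_*\in\cM$ is a point with $\|H_{x_*}\|=\kappa$, and $\bn=H_{x_*}/\kappa$. Note that $\|\mu_\varphi(z)-z\|\le r_\sigma$ for $\varphi\in\cK$, since $\mu_\varphi(z)$ is an average over a ball.

\begin{proof}[Proof of Corollary \ref{cor:reduce}]
The upper bound for $\err(\mu_\varphi)$ is Theorem \ref{thm:exp} with $r=r_\sigma$. For the lower bound, let $s$ attain the maximum in $\cV$. Take $z=x_*\pm s\bn$, with the sign of $\lambda(s^2)$. Then
\[
\mu_\varphi(z)-x_*=\cV(\varphi)(\bn+o(1))+O(\sigma^2),
\]
and this vector tends to zero. By \eqref{eq:normal}, $d(\mu_\varphi(z),\cM)\ge(1-o(1))\cV(\varphi)-C\sigma^2$.
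\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:d3}]
With $E_0=\gamma\sigma$, we have $E_i^2=2(d-2)\kappa\sigma^2E_{i-1}$ and $\sigma^2\ll E_i\le C\sigma^{3/2}$ for $1\le i\le j$.

\emph{Lower bound.} Let $z_0=x_*+\gamma\sigma\bn$ and $z_i=\mu_{\varphi_i}(z_{i-1})$. All these points lie within $r=(j+1)r_\sigma$ of $x_*$. So Theorem \ref{thm:exp} applies to them, and $H_{\pi(z_i)}=\kappa\bn+o(1)$. We claim that
\[
v_{z_i}=s_i(\bn+o(1))\quad\text{with}\quad s_i\ge(1-o(1))E_i .
\]
This holds for $i=0$. Assume it for $i-1$, and evaluate $\lambda$ and $m$ for $\varphi_i$ at $\|v_{z_{i-1}}\|^2$. By \eqref{eq:uncertainty}, $\lambda>0$ and
\[
s_i:=\lambda s_{i-1}+\tfrac\kappa2m\ge\sqrt{2\kappa\lambda ms_{i-1}}\ge(1-o(1))E_i\gg\sigma^2 .
\]
Theorem \ref{thm:exp} gives $z_i-\pi(z_{i-1})=s_i(\bn+o(1))$, and \eqref{eq:normal} gives the claim for $i$. The case $i=j$ is the lower bound.

\emph{Upper bound.} Fix a smooth nonzero $\psi\ge0$ supported in $[1,1+\eps]$. Put
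\[
\varphi_i(y)=R^{-d}\psi(\|y\|^2/R^2),\qquad R^2=E_i/\kappa .
\]
Since $\sigma/R\to0$, the function $R^d(\varphi_i*\phi_\sigma)(Rx)$ converges uniformly to $\psi(\|x\|^2)$, and it is bounded by $Ce^{-\|x\|}$. By dominated convergence and \eqref{eq:uncertainty}, uniformly for $t\le\gamma^2\sigma^2$, we have $g(t)\to W_d\psi(0)>0$ and
\[
m(t)\le(1+\eps+o(1))R^2,\qquad 0<\lambda(t)\le(1+o(1))(d-2)\sigma^2/R^2 .
\]
In particular $\varphi_i$ is regular at scale $R$.

Let $z\in\Gamma$ with $\|v_z\|\le(1+2\eps)E_{i-1}$, and apply Theorem \ref{thm:exp} with $r=\sqrt\sigma$. Then $\Phi_i(z)-\pi(z)$ is the sum of a term $O(\sigma^2)$ and a normal vector at $\pi(z)$ of length at most
\[
(1+2\eps+o(1))\tfrac12E_i+(1+\eps+o(1))\tfrac12E_i .
\]
For small $\sigma$ it follows that $d(\Phi_i(z),\cM)\le(1+\frac74\eps)E_i$, that $\Phi_i(z)\in\Gamma$, and that $\pi(\Phi_i(z))=\pi(z)+O(\sigma^2)$. Induction on $i$ finishes the proof.
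\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:d12}]
We measure lengths in units of $\sigma$. Write $\varphi(y)=\sigma^{-d}f(\|y\|^2/\sigma^2)$, and for $w,v\in\bR^n$ set
\[
P(w)=W_df(\|w\|^2),\qquad G(v)=\bE P(v+Z),\qquad A(s)=\int_s^\infty2x\,G(x\be)\,dx .
\]
By \eqref{eq:g}, $G(v)=g(\sigma^2\|v\|^2)$. Therefore
\begin{equation}\label{eq:V}
\cV(\varphi)=\max_{\|v\|\le\gamma}\frac{\sigma\|\nabla G(v)\|+\frac d4\kappa\sigma^2A(\|v\|)}{G(v)} .
\end{equation}

Both upper bounds rest on the following observation. Suppose that $R\to\infty$, that $0\le P\le1+o(1)$, that $P(w)=0$ for $\|w\|^2>(1+\eps)R^2$, and that
\begin{equation}\label{eq:flat}
|G(v)-1|+\|\nabla G(v)\|=O(\sigma)\qquad\text{for }\|v\|\le\gamma .
\end{equation}
Then $G(x\be)\le(1+o(1))\bP(x\le\sqrt{1+\eps}\,R+\|Z\|)$, so $A(0)\le(1+\eps+o(1))R^2$. Hence
\begin{equation}\label{eq:Vupper}
\cV(\varphi)\le(1+\eps+o(1))\tfrac d4\kappa\sigma^2R^2 .
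\end{equation}
Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[1+\eps,\infty)$.

\medskip\noindent\textbf{(i) Upper bound for $d=2$.}
Let $R^2=2(1+\eps)L$ and $f(t)=-\chi'(t/R^2)/(\pi R^2)\ge0$. Then $P(w)=\chi(\|w\|^2/R^2)$. Since $\nabla G(v)=\bE[(P(v+Z)-1)Z]$, the left side of \eqref{eq:flat} is at most
\[
\bE\big[(1+\|Z\|)\mathbf 1\{\|Z\|\ge R-\gamma\}\big]=\sigma^{1+\eps+o(1)} .
\]
So \eqref{eq:Vupper} gives $\cV\le((1+\eps)^2+o(1))\kappa\sigma^2L$. The kernel is regular at scale $\sigma R$, by the last assertion of Theorem \ref{thm:exp}.

\medskip\noindent\textbf{(ii) Lower bound for $d=2$.}
Here $P(w)=\pi\int_{\|w\|^2}^\infty f$ is a nonnegative mixture of indicators of centered balls. So $G$ is a mixture of the functions $G_R(v)=\bP(\|v+Z\|\le R)$, $R>0$. By \eqref{eq:V},
\[
\cV(\varphi)\ge\frac{-\sigma\,\partial_1G(\gamma\be)+\frac\kappa2\sigma^2A(\gamma)}{G(\gamma\be)} .
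\]
The numerator and denominator are linear in $G$, so it suffices to bound this ratio for each $G_R$. The divergence theorem gives
\begin{align*}
-\partial_1G_R(\gamma\be)&=(2\pi)^{-n/2}R^{n-1}e^{-(R^2+\gamma^2)/2}\int_{S^{n-1}}\vartheta_1\sinh(R\gamma\vartheta_1)\,d\vartheta\\
&\ge cR^ne^{-R^2/2},
\end{align*}
while $G_R\le CR^n$. If $R^2\le2(1-\eps)L$, the ratio is thus at least $c\sigma^{2-\eps}\gg\sigma^2L$. If $R^2>2(1-\eps)L$, then $G_R(x\be)=1-o(1)$ uniformly for $0\le x\le R-\sqrt R$, so $A(\gamma)\ge(1-o(1))R^2$. Since $G_R\le1$, the ratio is then at least $(1-\eps-o(1))\kappa\sigma^2L$. Let $\eps\to0$.

\medskip\noindent\textbf{(iii) Upper bound for $d=1$.}
Put $\ell=L/\log L$. By Stirling's formula, for fixed $C,\tau>0$,
\begin{equation}\label{eq:stirling}
C^J/\sqrt{J!}=\sigma^{\tau/2+o(1)}\qquad\text{if }J\sim\tau\ell .
\end{equation}
Let $J=\lceil2(1+\eps)\ell\rceil$ and $R^2=2(1+\eps)^2J$, and define
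\[
P_0(w)=\chi(\|w\|^2/R^2),\qquad \chi_1(w)=\chi\big((1+\eps)\|w\|^2/R^2\big).
\]
Both equal $1$ for $\|w\|^2\le2(1+\eps)J$, and $\chi_1$ vanishes for $\|w\|\ge R$. By Lemma \ref{lem:hermite}, for small $\sigma$ and all $h\in V_J$,
\[
\int\chi_1h^2\ge\tfrac12\|h\|_2^2,\qquad \Big|\int(1-P_0)h\Big|\le Ce^{-cJ}\|h\|_2 .
\]
Hence there is a unique $h_*\in V_J$ with $\int\chi_1h_*h=\int(1-P_0)h$ for all $h\in V_J$, and $\|h_*\|_2\le Ce^{-cJ}$. By uniqueness $h_*$ is radial. Set $P=P_0+\chi_1h_*$. Then
\begin{equation}\label{eq:match}
\bE[(P(Z)-1)Z_1^i]=0\qquad(0\le i\le J).
\end{equation}

We check that $P$ comes from a nonnegative kernel. For $d=1$, formula \eqref{eq:invert} reads
\[
f(t)=-\frac1\pi\int_t^\infty p'(s)(s-t)^{-1/2}ds,\qquad P(w)=p(\|w\|^2).
\]
Write $f=f_0+f_1$ according to the two terms of $P$. Since $\chi$ is nonincreasing, $f_0\ge0$ everywhere. For $t\le R^2$, the whole decrease of $P_0$ takes place where $0\le s-t\le2R^2$, so $f_0(t)\ge1/(\sqrt2\pi R)$. The function $f_1$ vanishes for $t\ge R^2$. By Lemma \ref{lem:hermite}, $\|\chi_1h_*\|_{C^4}\le Ce^{-cJ}$, and so $|f_1|+|f_1'|\le Ce^{-cJ}$. Thus $f\ge0$ for small $\sigma$.

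Next, \eqref{eq:match} gives
\[
G(s\be)-1=e^{-s^2/2}\,\bE[(P(Z)-1)e^{sZ_1}]=e^{-s^2/2}\sum_{i>J}\frac{s^i}{i!}\bE[(P(Z)-1)Z_1^i].
\]
The expectations are $O(\sqrt{i!})$, because $P$ is bounded and $\bE|Z_1|^i\le\sqrt{i!}$. By \eqref{eq:stirling}, the series and its derivative are at most $\sigma^{1+\eps+o(1)}$ for $|s|\le\gamma$. As $G$ is radial, \eqref{eq:flat} holds. Now \eqref{eq:Vupper} gives $\cV\le((1+\eps)^4+o(1))\kappa\sigma^2\ell$. Finally, $Rf_0(R^2\,\cdot)$ is a fixed smooth function and $f_1$ is exponentially small, so the kernel is regular at scale $\sigma R$.

\medskip\noindent\textbf{(iv) Lower bound for $d=1$.}
We may assume $\cV(\varphi)\le\kappa\sigma^2\ell$ and normalize $G(0)=1$. By \eqref{eq:V},
\[
A(0)\le4\ell,\qquad G(s\be)=1+O(\sigma L)\quad(|s|\le\gamma).
\]
It suffices to prove $A(0)\ge(4-o(1))\ell$. Let $P_1(x)=\bE P(x,Z_2,\dots,Z_n)\ge0$, so that $G(s\be)=\bE P_1(s+Z_1)$. Then
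\begin{equation}\label{eq:A0}
A(0)=\int_\bR P_1(x)\,\bE|x+Z_1|\,dx\ge\int_\bR P_1(x)\max\big(|x|,\sqrt{2/\pi}\big)\,dx .
\end{equation}
In particular $\|P_1\|_1\le CL$. So the numbers $c_i=\int(P_1-1)h_i$ satisfy $|c_i|\le CL\sqrt{i+1}$.

We first show that the $c_i$ of low order are very small. By \eqref{eq:herm},
\[
\sum_{i\ge0}\frac{c_is^i}{\sqrt{2^ii!}}=\sqrt2\,\pi^{1/4}e^{s^2/4}\big(G(s\be)-1\big)=O(\sigma L),\qquad|s|\le\gamma .
\]
By \eqref{eq:stirling}, the terms with $i>3\ell$ contribute at most $\sigma^{3/2+o(1)}$. The other terms form a polynomial of degree at most $3\ell$ that is $O(\sigma L)$ on $[-\gamma,\gamma]$. Expand it in the Chebyshev polynomials of this interval. The expansion coefficients are $O(\sigma L)$, and the $i$-th Chebyshev polynomial has monomial coefficients at most $C^i$. Hence the coefficients of our polynomial are at most $C^\ell\sigma L=\sigma^{1+o(1)}$. With $J=\lfloor2(1-\eps)\ell\rfloor$, \eqref{eq:stirling} now gives
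\begin{equation}\label{eq:low}
\max_{i\le J}|c_i|\le\sigma^{\eps+o(1)} .
\end{equation}

Next we test $P_1$ against a function that has almost no Hermite coefficients beyond $J$. Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi(x)\le|x|$ and $\int\psi\ge1-\eps$. Put $\psi_J(x)=\sqrt{2J}\,\psi(x/\sqrt{2J})$. Then
\[
\psi_J(x)\le|x|,\qquad\int\psi_J\ge2(1-\eps)J,\qquad\|\psi_J\|_2\le CJ^{3/4}.
\]
For $i>J$, the differential equation in \eqref{eq:herm} gives $\langle\psi_J,h_i\rangle=\langle T_i^2\psi_J,h_i\rangle$, where
\[
T_i\eta=-\Big(\frac{\eta}{2i+1-x^2}\Big)'' .
\]
In the variable $y=x/\sqrt{2J}$, the operator $T_i$ is $-[2J(2i+1)]^{-1}\partial_y^2(1-\vartheta y^2)^{-1}$, with $\vartheta=2J/(2i+1)<1$. Each derivative of $(1-\vartheta y^2)^{-1}$ is bounded on the support of $\psi$, uniformly in $\vartheta$. Therefore
\[
|\langle\psi_J,h_i\rangle|\le CJ^{3/4}(Ji)^{-2}\qquad(i>J).
\]
So the Hermite series of $\psi_J$ converges in $L^1$ and in $L^\infty$. Together with \eqref{eq:low}, this yields
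\begin{align*}
\Big|\int(P_1-1)\psi_J\Big|&\le\sum_i|c_i|\,|\langle\psi_J,h_i\rangle|\\
&\le\sigma^{\eps+o(1)}+CLJ^{-5/4}\sum_{i>J}i^{-3/2}=o(1).
\end{align*}
By \eqref{eq:A0}, $A(0)\ge\int P_1\psi_J\ge(4(1-\eps)^2-o(1))\ell$. Let $\eps\to0$.
\end{proof}

\subsection{Proofs of Section 4}

\begin{proof}[Proof of Theorem \ref{thm:signed}]
Put $r=\sigma^\alpha$, and choose $I\ge1$ with $2\alpha(I+1)>q$.

\emph{Construction.} Fix a smooth $p_0$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Fix $p_1,\dots,p_I\in C_c^\infty(\frac12,1)$ with
\[
\int_0^\infty\frac{s^{i-1}}{(i-1)!}\,p_l(s)\,ds=\delta_{il}\qquad(1\le i,l\le I).
\]
They exist because the monomials are linearly independent. For $p=p_0+\sum_lc_lp_l$, define $f$ by \eqref{eq:invert} and set $\varphi(y)=r^{-d}f(\|y\|^2/r^2)$. By \eqref{eq:g},
\[
r^{-2i}g_i(0)=\int_0^\infty\frac{s^{i-1}}{(i-1)!}\;\bE\,p\big(\|\sqrt s\,\be+(\sigma/r)Z\|^2\big)\,ds .
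\]
These $I$ quantities are affine in $(c_1,\dots,c_I)$. As $\sigma/r\to0$, the linear part tends to the identity and the constant part stays bounded. So for small $\sigma$ there are bounded $c_l$ such that
\begin{equation}\label{eq:design}
g_i(0)=(2+\theta)\,2^{i-1}\sigma^{2i},\qquad1\le i\le I .
\end{equation}
With this choice, $|\varphi|+r\|\nabla\varphi\|\le Cr^{-d}$.

\emph{Expansion.} Let $z\in\Gamma$ and $t=\|v_z\|^2$. The bounds on $\varphi$ and its support give
\[
|k|+r\|u\|\,|k'|\le Cr^{-d}e^{-\|u\|/r}.
\]
In \eqref{eq:den} and \eqref{eq:num}, we may therefore replace $a$ and $b$ by their Taylor polynomials $\sum_{i\le I}a_is^i$ and $\sum_{i\le I}b_is^i$, at a cost $O(r^{2I+2})=o(\sigma^q)$. Put $\Delta_i=g_i-2\sigma^2g_{i-1}$. By \eqref{eq:moments}, the denominator and numerator are, up to $o(\sigma^q)$,
\begin{equation}\label{eq:series}
\begin{aligned}
\mathrm{Den}&=\sum_{i=0}^I(d/2)_i\,a_i\,g_i(t),\\
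\mathrm{Num}&=\sum_{i=1}^I(d/2)_i\,b_i\,\Delta_i(t)+2\sigma^2v_z\sum_{i=0}^I(d/2)_i\,a_i\,g_{i-1}(t).
\end{aligned}
\end{equation}

Since $p=1$ on $[0,\frac12]$, formula \eqref{eq:g} shows that $g(t)-1$ and $\sqrt t\,g'(t)$ are smaller than every power of $\sigma$ for $t\le\gamma^2\sigma^2$. Then \eqref{eq:design} gives $g_i(t)=O(\sigma^{2i})$ for $0\le i\le I$, and
\[
\Delta_1(t)=\theta\sigma^2-t+o(\sigma^q).
\]
For $2\le i\le I$ we have $\Delta_i(0)=0$ and $\Delta_i'=-\Delta_{i-1}$, so $\Delta_i(t)=O(\sigma^2t)$. Using Lemma \ref{lem:coord} for $a_0$ and $b_1$, we obtain
\begin{align*}
\mathrm{Den}&=1+O(\|v_z\|+\sigma^2),\\
\mathrm{Num}&=\tfrac d4(\theta\sigma^2-t)H_{\pi(z)}+O(\sigma^2\|v_z\|)+o(\sigma^q).
\end{align*}
The first line shows that $\varphi$ is regular, and the quotient is the stated expansion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
For both assertions we may restrict to a sequence $\sigma\to0$ along which $\mathcal E=O(\sigma^2)$.

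\medskip\noindent\textbf{(i) Exchanging the two radii.}
Let $\Theta$ be uniform on the unit sphere of $\bR^{d+1}\subset\bR^D$. Take $X=\rho\Theta$ and $z=\zeta\be$, and put
\[
t=(\zeta-\rho)^2,\qquad s=\rho\zeta,\qquad w=1-\Theta_1 .
\]
Then $\|X-z\|^2=t+2sw$. Define $Q_i(t,s)=\bE[w^ik(t+2sw)]$ for $i=0,1,2$.

Fix $\rho_0^2<s_0<s_1<s_2<\rho_1^2$ and let $T=\gamma^2\sigma^2$. For small $\sigma$, each $(t,s)\in[0,T]\times[s_0,s_2]$ comes from two radii in $[\rho_0,\rho_1]$, and either of them may be taken as $\rho$. On this rectangle $Q_0=\bE\varphi(Y-z)$ does not vanish, because $\mathcal E<\infty$. Put
\[
U=\frac{Q_1}{Q_0},\qquad\Lambda=-\frac{2\sigma^2\partial_tQ_0}{Q_0},\qquad\eta=\frac{Q_1+2\sigma^2\partial_tQ_1}{Q_0}.
\]
By the Gaussian identity in the proof of Lemma \ref{lem:ident}, the first coordinate of $\mu_\varphi(z)-\pi(z)$ is exactly
\[
e=(\zeta-\rho)\Lambda-\rho\eta .
\]
After exchanging $\rho$ and $\zeta$ it is $\tilde e=(\rho-\zeta)\Lambda-\zeta\eta$. Thus
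\begin{equation}\label{eq:eta}
\eta=-\frac{e+\tilde e}{\rho+\zeta},\qquad(\zeta-\rho)\Lambda=\frac{\zeta e-\rho\tilde e}{\rho+\zeta}.
\end{equation}
Since $|e|,|\tilde e|\le\mathcal E$, we get $|\eta|\le\mathcal E/\sqrt s$ and $|\Lambda|\sqrt t\le\mathcal E$. In particular $\eta=O(\sigma^2)$ and $\int_0^T|\Lambda|\,dt=O(\sigma^3)$.

\medskip\noindent\textbf{(ii) Two exact equations.}
The density of $\Theta_1$ is proportional to $(1-x^2)^{d/2-1}$. So $\bE[(1-\Theta_1^2)f'(\Theta_1)]=d\,\bE[\Theta_1f(\Theta_1)]$ for smooth $f$. Taking $f(x)=k(t+2s(1-x))$ gives
\[
-2s\,(2\partial_tQ_1-\partial_tQ_2)=d\,(Q_0-Q_1).
\]
Also $\partial_sQ_i=2\partial_tQ_{i+1}$. Hence
\[
\partial_sQ_0=2\partial_tQ_1,\qquad\partial_sQ_1=4\partial_tQ_1+\frac ds(Q_0-Q_1).
\]
Since $2\sigma^2\partial_tQ_1/Q_0=\eta-U$, the quotient rule yields
\begin{align}
2\sigma^2\partial_tU&=\eta-U+\Lambda U,\label{eq:t}\\
\sigma^2\partial_sU&=(2-U)(\eta-U)+\frac{d\sigma^2}s(1-U).\label{eq:s}
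\end{align}

\medskip\noindent\textbf{(iii) The function $U$ is small.}
Solving the linear equation \eqref{eq:t} with the bounds from (i) gives
\begin{equation}\label{eq:transport}
U(t,s)=\big(e^{-t/(2\sigma^2)}+O(\sigma)\big)U(0,s)+O(\sigma^2).
\end{equation}
Equation \eqref{eq:s} has the form
\[
\sigma^2\partial_sU=U(U-2)+O\big(\sigma^2(1+|U|)\big).
\]
Fix $\eps\in(0,1)$ with $(2+\eps)e^{-\gamma^2/2}<2-2\eps$. If $U(0,s_0)\ge2+\eps$, then $\sigma^2\partial_sU\ge cU^2$ along $t=0$ from $s_0$ on. So $U$ would blow up before $s_0+C\sigma^2$, which is impossible as $Q_0\ne0$. Hence $U(0,s_0)<2+\eps$, and \eqref{eq:transport} gives $U(T,s_0)\le2-\eps$.

Now follow the line $t=T$. While $U\le-1$ we have $\sigma^2\partial_sU\ge U^2$. So $U$ lies in $[-1,2-\eps]$ at some $s\le s_0+\sigma^2$. On that interval,
\[
\sigma^2\partial_s(U^2)\le-\eps U^2+C\sigma^4 .
\]
Thus $U$ stays in the interval, and $U(T,s)=O(\sigma^2)$ for $s\in[s_1,s_2]$. By \eqref{eq:transport}, $U=O(\sigma^2)$ on all of $[0,T]\times[s_1,s_2]$.

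\medskip\noindent\textbf{(iv) Averaging.}
Let a bar denote the average over $s\in[s_1,s_2]$. By (iii), the left side of \eqref{eq:s} has average $O(\sigma^4)$. Hence
\[
\bar\eta(t)-\bar U(t)=-\tfrac d2\sigma^2\,\overline{s^{-1}}+O(\sigma^4),\qquad0\le t\le T .
\]
Insert this into the average of \eqref{eq:t} and integrate over $[0,T]$. We get $\bar U(0)-\bar U(T)=\frac d4T\,\overline{s^{-1}}+O(\sigma^3)$, and therefore
\begin{equation}\label{eq:drop}
\bar\eta(0)-\bar\eta(T)=\tfrac d4\gamma^2\sigma^2\,\overline{s^{-1}}+O(\sigma^3).
\end{equation}
The left side is at most $2\mathcal E/\sqrt{s_1}$, and $\overline{s^{-1}}\ge1/s_2$. Letting $\sigma\to0$ and then $s_2\downarrow\rho_0^2$ proves the first assertion.

If the expansion in the second assertion held, then $e=-c_0\sigma^2/\rho+o(\sigma^2)$ and $\tilde e=-c_0\sigma^2/\zeta+o(\sigma^2)$. By \eqref{eq:eta}, $\eta=c_0\sigma^2/s+o(\sigma^2)$ for all $t$. This contradicts \eqref{eq:drop}.
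\end{proof}

\subsection{Proofs of Section 5 and of the main results}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Every ball of radius $Cr$ meets $\cM$ in volume $O(r^d)$. Conditioning on $\xi$ gives $\bP(\|Y-z\|\le Cr)=O(r^d)$. Consider the random vector
\[
S_z=\varphi(Y-z)\,\big(1,\ (Y-z)/r\big)\in\bR^{1+D}.
\]
Its coordinates are $O(r^{-d})$, with means $O(1)$ and variances $O(r^{-d})$. Put $\epsilon=\sigma^qL^{-1/8}/r$, which tends to zero. By Bernstein's inequality, the sample mean of each coordinate deviates from its expectation by more than $\epsilon$ with probability at most
\[
2\exp(-cNr^d\epsilon^2)\le2\exp(-cL^{5/4}).
\]
The map $z\mapsto S_z$ is Lipschitz with constant $Cr^{-d-1}$. The set $\Gamma$ has an $\epsilon r^{d+1}$-net with at most $e^{CL}$ points. A union bound shows that, with high probability, the deviation is $O(\epsilon)$ on all of $\Gamma$.

Now $(F_\varphi(z)-z)/r$ is the quotient of the two components of the sample mean of $S_z$, and $(\mu_\varphi(z)-z)/r$ is the same quotient for $\bE S_z$. The first component of $\bE S_z$ is at least $c$. Hence $\|F_\varphi-\mu_\varphi\|\le Cr\epsilon$ on $\Gamma$.
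\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
For $d\ge3$ the population statements follow from Theorem \ref{thm:d3}. For $d\le2$ they follow from Theorem \ref{thm:d12} and Corollary \ref{cor:reduce}, since $E(\sigma)\gg\sigma^2$. The kernels constructed there are regular at scales $r\ge\sigma$, with $r\le\sigma\sqrt L$ when $d=1$. So $N\ge\sigma^{-d-2}L^2$ implies
\[
Nr^{d-2}\sigma^4\ge(r/\sigma)^{d-2}L^2\ge L^{3/2}.
\]
By Theorem \ref{thm:sample} with $q=2$, each sample map is within $o(\sigma^2)$ of its population map on $\Gamma$, with high probability. This proves the last statement, after decreasing $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
(1) Apply Theorems \ref{thm:signed} and \ref{thm:sample} with $\theta=0$ and $q=2j$. This gives the expansion, and in particular
\[
\|F_\varphi(z)-\pi(z)\|\le C\big(\|v_z\|^2+\sigma^2\|v_z\|+\sigma^{2j}\big),\qquad z\in\Gamma .
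\]
So $F_\varphi(\Gamma)\subset\Gamma$ for small $\sigma$. By induction, $d(F_\varphi^i(z),\cM)=O(\sigma^{2i})$ for $1\le i\le j$. If the starting point is $x\in\cM$, the same inequality shows that each of the first $j$ steps moves it by $O(\sigma^{2j})$. These two facts bound the Hausdorff distance.

(2) Apply the same theorems with $\theta=\gamma^2/2$ and $q=2$. The maximum of $\frac d4\big|\theta\sigma^2-\|v_z\|^2\big|\,\|H_{\pi(z)}\|$ over $\Gamma$ is $\frac d8\gamma^2\kappa\sigma^2$.

(3) This is the first assertion of Theorem \ref{thm:sphere}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:C}]
Formula \eqref{eq:V} is valid in every dimension, and here $G$ and $A$ do not depend on $\sigma$. So $\cV(\varphi)=c_*\sigma+O(\sigma^2)$, where $c_*=\max_{\|v\|\le\gamma}\|\nabla\log G(v)\|$. The function $G$ is positive and real analytic, and it tends to zero at infinity. It is therefore not constant on any ball, and $c_*>0$. Corollary \ref{cor:reduce} gives the claim for $\mu_\varphi$. The kernel is regular at scale $\sigma$ by Theorem \ref{thm:exp}, so Theorem \ref{thm:sample} with $q=2$ gives the claim for $F_\varphi$.
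\end{proof}

\end{document}
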